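\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}
\title{A Short Convergence Proof for Simultaneous Perturbation Methods in Adaptive Labor Staffing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SASOC algorithms of Prashanth, Prasad, Desai, Bhatnagar and Dasgupta tune the staffing levels of a service system by simulation. Their main theorem asserts that, for fixed Lagrange multipliers and as the perturbation size tends to zero, the iterates converge almost surely to stationary points of the Lagrangian. We show that this is false as printed, because the number of simulation steps per update is held constant, and we find the exact condition on that number which repairs it. We then give one short proof of the corrected theorem for both the gradient and the Newton algorithm. The projection step does not change the Lagrangian, the fast timescale enters through a single identity, and stationarity follows by comparing two Lyapunov functions. The proof needs no limiting differential equation, no analysis of excursions and no convergence of the Hessian estimates.
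\end{abstract}

\section{Introduction}
A \emph{service system} assigns customer requests to workers who differ in shift and skill. The staffing problem is to choose the number of workers of each kind so that a long-run average cost is small, the queues are stable and the service level agreements are met. These quantities are available only through simulation.

Prashanth et al.~\cite{source} proposed a first order algorithm, SASOC-G, and a second order algorithm, SASOC-H, for this problem. Both apply simultaneous perturbation stochastic approximation (SPSA) to a Lagrangian $L$, after making the staffing vector $\theta$ continuous by randomized rounding. Their main theorem \cite[Section 5, Step 3]{source}, stated once for each algorithm, says that for fixed multipliers $\lambda$ the iterates converge almost surely to the stationary set $\K^\lambda$ as the perturbation size $\delta$ tends to zero.

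This theorem cannot be proved exactly as printed. The algorithms draw a new perturbation after a constant number $K$ of simulation steps, so their running averages, whose step-size tends to zero, have no time to respond to it. The total drift is finite, and the iterates can stall away from $\K^\lambda$ (Proposition~\ref{prop:counter}). We keep the update rules, let $K$ depend on the iteration, and prove the theorem in that form.

\subsection{Contributions to theory and methodology}
The proof rests on three observations.
\begin{enumerate}
\item Rounding is deterministic near the ends of each coordinate range. Projecting an iterate onto the parameter box therefore leaves $L$ unchanged, and the projection drops out of the analysis.
\item The running averages need not converge. What they retain from earlier iterations is independent of the new perturbation and contributes nothing to the mean update.
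\item If $u$ is a small smooth function that vanishes near $\K^\lambda$, then $L+u$ is a Lyapunov function just as $L$ is. Both converge along the iterates, so $u$ does too, and its limit can only be zero. For fixed $\delta$ the same comparison works after a change of scale.
\end{enumerate}

We cover both meanings of ``$\delta\to0$'' that occur in \cite{source}: a fixed small $\delta$, and a $\delta$ that decreases during the run. For the first we add a mild condition on the rounding function, which the user chooses. For the second we need no such condition. We read ergodicity, which \cite{source} leaves undefined, as uniform ergodicity. Convergence is to the \emph{set} $\K^\lambda$, which is what the invariance principle invoked in \cite{source} provides; we do not claim that the iterates select a single point of it.

\subsection{Contributions to practice}
If $d(n)$ is the averaging step-size, then $\lceil 1/d(n)\rceil$ simulation steps per update suffice for fixed $\delta$, whereas no constant number does. This is an asymptotic statement and does not contradict the finite experiments of \cite{source}. Stationarity does not imply feasibility, however. Section~\ref{sec:examples} shows that the further claim of convergence to a saddle point fails for every choice of batch lengths.

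\section{Related Work}
\subsection{Service Systems}
The first order algorithm appeared in \cite{icsoc}, and smoothed functional versions in \cite{sf}. Our model and algorithms are those of \cite{source}, and our comments refer to its arXiv version. The argument there combines a tracking lemma for the averages, consistency of the Hessian estimates, a projected ordinary differential equation (ODE) and LaSalle's principle. The step that fails is the tracking lemma, which treats the perturbation as constant on the fast timescale.

\subsection{Stochastic Optimization}
SPSA is due to Spall~\cite{spall}. Lengthening the interval between updates is an established device; see \cite{bfmb}. Projected recursions are usually analyzed by the ODE method \cite{kc}, for which Borowski and Miasojedow~\cite{bm} give a detailed treatment on boxes.

The closest result for a persistent bias is that of Tadi\'c and Doucet~\cite{td}. They use chain recurrence to show that biased stochastic gradient search ends near the chain recurrent set of the gradient flow. That set equals the stationary set when the critical values are Lebesgue null, but it can be larger if the gradient is merely Lipschitz. Among proofs without an ODE, Bertsekas and Tsitsiklis~\cite{bt} treat vanishing errors without projection by estimating the cost of excursions of the gradient. Alacaoglu and Lyu~\cite{al} treat projection and dependent data through the Moreau envelope. Kartikey and Bhatnagar~\cite{kb} study related smoothed functional algorithms, giving bounds on the smallest expected squared gradient over a finite horizon.

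Several of our ingredients are classical. Lemma~\ref{lem:model}(i) is Doeblin's argument, the smoothness used in Lemma~\ref{lem:sard} goes back to Schweitzer~\cite{schweitzer}, and Lemma~\ref{lem:descent} is a calculation of Robbins--Siegmund type \cite{rs}. Test functions underlie the closed-measure approach of \cite{br}, and our use of critical values is modeled on \cite[Proposition 6.4]{benaim}. The simplification comes from the three observations above, which replace the projected ODE, the tracking analysis, and the chain recurrence or excursion argument, respectively. Beyond elementary analysis, the main proof uses the almost sure convergence of $L^2$-bounded martingales and, for fixed $\delta$ only, Sard's theorem.

Sections~\ref{sec:model} and~\ref{sec:alg} describe the problem and the algorithms. Section~\ref{sec:conv} states the results, and Section~\ref{sec:examples} gives the counterexamples. The appendix proves all the statements of Section~\ref{sec:conv}.

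\section{Problem Formulation}\label{sec:model}
\subsection{The Markov Cost Process}
Staffing vectors lie in $\D=\{0,\dots,W\}^N$, where $W\ge1$. Each $z\in\D$ determines a Markov kernel $P_z$ on a state space $S$. The cost $c$ and the constraint functions $g_1,\dots,g_k$ are bounded measurable functions on $S$; in \cite{source} they are continuous and $S$ is compact. For multipliers $\lambda\ge0$, put $\ell=c+\sum_j\lambda_jg_j$.

\subsection{The Generalized Projection and the Objective}
Let $\bar\D=[0,W]^N$, and let $\bar\Gamma:\R^N\to\bar\D$ clip each coordinate to $[0,W]$. Fix $0<\zeta<1/2$ and a $C^1$ function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. The generalized projection $\Gamma$ first clips and then rounds the coordinates independently. A coordinate $t\in[j,j+1]$ becomes $j$ if $t\le j+\frac12-\zeta$, and $j+1$ if $t\ge j+\frac12+\zeta$. In the remaining window it becomes $j$ with probability $f\big((j+\frac12+\zeta-t)/(2\zeta)\big)$ and $j+1$ otherwise.

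Rounding at each transition gives the extended dynamics of \cite{source},
\[
P_\theta=\sum_{z\in\D}\Pr\{\Gamma(\theta)=z\}\,P_z,\qquad\theta\in\R^N.
\]
Let $L(\theta)$ and $G_j(\theta)$ be the long-run expected averages of $\ell$ and $g_j$ under $P_\theta$. They exist by Lemma~\ref{lem:model}. The stationary set is
\[
\K^\lambda=\Big\{\theta\in\bar\D:\ \lim_{t\downarrow0}\frac{\bar\Gamma(\theta-t\nabla L(\theta))-\theta}{t}=0\Big\}.
\]

\subsection{Assumptions}
Write $\osc v=\sup v-\inf v$. The first four assumptions correspond to those of \cite{source}.
\begin{description}
\item[(A1)] Each $P_z$, $z\in\D$, is uniformly ergodic: for some integer $\tau\ge1$, $\osc(P_z^\tau v)\le\frac12\osc v$ for all $z$ and all bounded measurable $v$.
\item[(A2$'$)] $L$ has a Lipschitz gradient on $\bar\D$, with constant $B>0$.
\item[(A3)] Each of the step-size sequences $a(n),b(n),d(n)\in(0,1]$ has infinite sum and finite sum of squares. Also $a(n)/b(n)\to0$ and $b(n)/d(n)\to0$.
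\item[(A4)] The continuous map $\Upsilon$ sends $N\times N$ matrices to symmetric positive definite matrices. Both $\Upsilon(H)$ and $\Upsilon(H)^{-1}$ are bounded when $H$ is bounded.
\end{description}
For finite $S$, (A1) holds whenever the chains are irreducible and aperiodic. The stronger smoothness assumption (A2), which \cite{source} makes for SASOC-H, will not be needed. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bd}
\sum_n b(n)d(n)<\infty.
\end{equation}

Let $K(n)\ge1$ be the deterministic number of simulation steps in iteration $n$, and put
\[
\kappa(n)=1-(1-d(n))^{K(n)}.
\]
For fixed $\delta$ we use two conditions on the design of the algorithm.
\begin{description}
\item[(A5)] $\sum_n b(n)\kappa(n)=\infty$.
\item[(A6)] The set $\{f(t):f'(t)=0\}$ is at most countable.
\end{description}
Since $1-e^{-K(n)d(n)}\le\kappa(n)\le K(n)d(n)$, condition (A5) holds if $K(n)\ge1/d(n)$. By \eqref{eq:bd} it fails if $K(n)$ is bounded. Condition (A6) holds, for instance, if $f$ is piecewise polynomial or if $f'>0$ on $(0,1)$.

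\section{The algorithms}\label{sec:alg}
All initial values are deterministic, with $\theta(0)\in\bar\D$. Iteration $n$ draws $\Delta(n)$ and $\widehat\Delta(n)$ uniformly from $\{\pm1\}^N$, independently of each other and of the past, and sets
\[
p(n)=\delta_1\Delta(n)+\delta_2\widehat\Delta(n),\qquad\delta=\delta_1+\delta_2.
\]
It continues two simulations $X$ and $\hat X$ for $K(n)$ transitions, with kernels $P_{\theta(n)}$ and $P_{\theta(n)+p(n)}$. They may be independent or use common random numbers. After each transition it updates
\[
\bar L\leftarrow\bar L+d(n)\big(\ell(X)-\bar L\big),\qquad
\bar L'\leftarrow\bar L'+d(n)\big(\ell(\hat X)-\bar L'\big).
\]
Let $Z(n)$ be the value of $\bar L'-\bar L$ after these transitions, and $Z(-1)$ its initial value. Then
\begin{equation}\label{eq:update}
\theta(n+1)=\bar\Gamma\big(\theta(n)-b(n)M(n)Y(n)\big),\qquad Y(n)=\frac{Z(n)}{\delta_2}\,\widehat\Delta(n).
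\end{equation}
When the multipliers are not held fixed, they follow
\begin{equation}\label{eq:dual}
\lambda_j(n+1)=\big(\lambda_j(n)+a(n)g_j(X(n))\big)^+,
\end{equation}
where $X(n)$ is the state of the unperturbed simulation at the start of iteration $n$.

\subsection{SASOC-G Algorithm}
Here $\delta_1=0$, $\delta_2=\delta>0$ and $M(n)=I$.

\subsection{SASOC-H Algorithm}
Here $\delta_1,\delta_2>0$ and $M(n)=\Upsilon(H(n))^{-1}$, where
\[
H_{ij}(n+1)=(1-b(n))H_{ij}(n)+b(n)\,\frac{Z(n)\widehat\Delta_i(n)\Delta_j(n)}{\delta_1\delta_2}.
\]
We call $\Upsilon$ \emph{clipped} if the eigenvalues of all its values lie in one compact subinterval of $(0,\infty)$. The operator implemented in \cite{source} is clipped.

\subsection{Choice of the perturbation size}
With \emph{fixed perturbations}, $\delta_1$ and $\delta_2$ do not depend on $n$. With \emph{vanishing perturbations}, iteration $n$ uses
\[
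\delta_2=\sqrt{d(n)},\qquad K(n)\ge\frac{\log(1/d(n))}{d(n)},
\]
and SASOC-H takes $\delta_1=\delta_2$. In this case $1-\kappa(n)\le d(n)$, so (A5) is automatic.

\section{Notes on convergence}\label{sec:conv}
We assume (A1), (A2$'$) and (A3) throughout, and (A4) for SASOC-H. In Steps 1--3, $\lambda(n)\equiv\lambda$. Let $\F_n$ be the history before iteration $n$. The constants in $C$ and $O(\cdot)$ are deterministic and independent of $n$, but may depend on fixed values of $\delta_1,\delta_2$.

\subsection*{Step 1: The extended dynamics}
Call $V:\R^N\to\R$ \emph{flat} if it has a Lipschitz gradient and, for some $\sigma>0$, its value does not change when any one coordinate moves within $(-\infty,\sigma]$ or within $[W-\sigma,\infty)$. A flat function satisfies
\begin{equation}\label{eq:flat}
V\circ\bar\Gamma=V,
\end{equation}
so it is bounded and has a bounded gradient.

\begin{lemma}\label{lem:model}
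(i) There are $C_0$ and $\rho\in(0,1)$ with the following property. For every convex combination $P$ of the kernels $P_z$ and every bounded measurable $v$, there is a constant $\pi_P(v)$ such that
\[
\|P^mv-\pi_P(v)\|_\infty\le C_0\rho^m\osc v\qquad(m\ge0).
\]
(ii) $L$ is flat, $\nabla L$ is $B$-Lipschitz on $\R^N$, and $\K^\lambda=\{\theta\in\bar\D:\nabla L(\theta)=0\}\ne\emptyset$.
\end{lemma}

In particular, $\K^\lambda$ is also the limit set given in \cite{source} for SASOC-H, which is defined by the vanishing of a positive definite quadratic form in $\nabla L$. The next lemma is used only for fixed perturbations.

\begin{lemma}\label{lem:sard}
Under (A6), the set $L(\K^\lambda)$ has Lebesgue measure zero.
\end{lemma}

\subsection*{Step 2: The fastest recursion}
\begin{lemma}\label{lem:mean}
We have $\E[\,|Y(n)|^2\mid\F_n]\le C$ and
\[
\E[Y(n)\mid\F_n]=\kappa(n)\big(\nabla L(\theta(n))+e(n)\big)+O(d(n)).
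\]
Here $|e(n)|\le NB\delta$ for fixed perturbations, and $|e(n)|\le C\sqrt{d(n)}$ for vanishing perturbations.
\end{lemma}

\subsection*{Step 3: The $\theta$-recursion}
In this step, $\Upsilon$ is taken to be clipped if SASOC-H is run with vanishing perturbations.

\begin{lemma}\label{lem:M}
We have $\|M(n)\|\le C$. There is a deterministic $\mu\in(0,1]$, independent of $\delta_1,\delta_2$, such that almost surely the eigenvalues of $M(n)$ lie in $[\mu,1/\mu]$ for all large $n$.
\end{lemma}

\begin{lemma}\label{lem:descent}
For flat $V$, put $A_V(n)=\nabla V(\theta(n))^TM(n)\big(\nabla L(\theta(n))+e(n)\big)$. Almost surely, if the negative terms of the series $\sum_nb(n)\kappa(n)A_V(n)$ have a finite sum, then both this series and the sequence $V(\theta(n))$ converge.
\end{lemma}

\begin{theorem}[SASOC-G]\label{thm:G}
Assume (A1), (A2$'$), (A3) and $\lambda(n)\equiv\lambda$.
\begin{enumerate}
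\item[(i)] With vanishing perturbations, $\dist(\theta(n),\K^\lambda)\to0$ almost surely.
\item[(ii)] With fixed perturbations, assume (A5) and (A6). For every $\alpha>0$ there is $\delta_0>0$ such that, for each $\delta\le\delta_0$,
\[
\limsup_{n\to\infty}\dist(\theta(n),\K^\lambda)\le\alpha\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[SASOC-H]\label{thm:H}
Assume also (A4). Then part (ii) of Theorem~\ref{thm:G} holds for SASOC-H, with $\delta=\delta_1+\delta_2$. If $\Upsilon$ is clipped, so does part (i).
\end{theorem}

The proof uses only that $M(n)$ is symmetric, $\F_n$-measurable and satisfies Lemma~\ref{lem:M}. It therefore also covers matrices produced by the Woodbury update of \cite{source} followed by a clipped $\Upsilon$.

\subsection*{Step 4: The $\lambda$-recursion}
In \cite{source} the multipliers are analyzed with $\theta$ frozen at a point $\theta^*$. The conclusion drawn there holds exactly when $\theta^*$ is feasible.

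\begin{theorem}\label{thm:dual}
Run \eqref{eq:dual} with $\theta(n)\equiv\theta^*$ and $\lambda(0)\ge0$. If $G_j(\theta^*)\le0$, then almost surely $\lambda_j(n)$ converges to a finite $\lambda_j^*$ with $\lambda_j^*G_j(\theta^*)=0$. If $G_j(\theta^*)>0$, then $\lambda_j(n)\to\infty$ almost surely.
\end{theorem}

\section{Counterexamples}\label{sec:examples}
Take $N=W=1$, $S=\{0,1\}$ and $c(x)=x$. Under $P_z$ the next state is $1$ with probability $(1+z)/3$, whatever the current state. Let $\zeta=1/4$ and $f(t)=140\int_0^ts^3(1-s)^3\,ds$, and start with $\bar L=\bar L'=0$. This model satisfies (A1) and (A6). Its long-run averages are $C^3$, so both smoothness assumptions of \cite{source} hold. For $\lambda=0$ the stationary set is $[0,\frac14]\cup[\frac34,1]$.

\subsection{Condition (A5) is necessary}
\begin{proposition}\label{prop:counter}
Let $\lambda=0$ and $\theta(0)=1/2$, and let the two simulations be independent. Suppose that (A3) holds and (A5) fails, as it does for constant $K$. For either algorithm and any fixed perturbation sizes, with positive probability $\dist(\theta(n),\K^\lambda)\ge1/8$ for all $n$.
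\end{proposition}

\begin{proof}
We have $|Z(n)|\le1$ and $|Z(n)-Z(n-1)|\le2\kappa(n)$. The sign $\widehat\Delta(n)$ is independent of $\F_n$, and $M(n)$ is bounded. Hence the increment $-b(n)M(n)Y(n)$ has conditional mean $O(b(n)\kappa(n))$ and conditional variance $O(b(n)^2)$. Choose $n_0$ so that these bounds sum over $n\ge n_0$ to less than $1/16$ and $1/512$, respectively.

With positive probability the simulations agree at each of the finitely many transitions before iteration $n_0$, and then $\theta(n_0)=1/2$. Given this event, Doob's maximal inequality shows that the martingale part of the later motion stays below $1/16$ in absolute value with probability at least $1-256/512$. In that case clipping never acts and $|\theta(n)-1/2|\le1/8$ for all $n$.
\end{proof}

We have followed the pseudocode of \cite{source}, which simulates before it updates. The displayed recursion there can also be read as using $Z(n-1)$ in \eqref{eq:update}. The conditional mean is then zero, and the same proof applies.

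\begin{remark}
The probability of failure need not vanish with $\delta$. Run SASOC-G with constant $K$ and $b(n)=1/(n+1)$, and generate both next states by thresholding one uniform variable. They differ with conditional probability at most $C\delta$, where constants in this remark do not depend on $\delta$. Given agreement before $n_0$, we have $\E Z(n)^2\le\E|Z(n)|\le C\delta$, so the remaining variances sum to at most $C/(\delta n_0)$. The means are at most $Cb(n)\kappa(n)$, since here $P_\theta\ell=L(\theta)$ and $L$ is Lipschitz. Thus we may take $n_0$ of order $1/\delta$, and the probability of agreement, at least $(1-C\delta)^{Kn_0}$, stays bounded below as $\delta\to0$.
\end{remark}

\subsection{Convergence to a saddle point can fail}
Add the constraint $g(x)=\frac12-x$. Then $G(0)=1/6$ and $G(1)=-1/6$, so the problem is strictly feasible. Run either algorithm together with \eqref{eq:dual}, with $\theta(0)=0$, $\delta\le1/4$ and common random numbers. Both simulations use $P_0$ and coincide. Hence $Z(n)=0$ and $\theta(n)=0$ for all $n$, whatever the batch lengths, and $\lambda(n)\to\infty$ by Theorem~\ref{thm:dual}. The same happens with independent simulations if the next state under $P_z$ is $z$ itself.

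\section{Conclusions}
The convergence theorem for the SASOC algorithms requires growing batches. For fixed perturbations, (A5) is exactly the condition under which it holds for all models satisfying the other assumptions. With this correction, both algorithms are covered by one Taylor expansion applied to two Lyapunov functions. We have not settled whether (A6) can be removed for fixed perturbations.

\appendix
\section{Appendix: Convergence Analysis}

\subsection*{The extended dynamics}
\begin{proof}[Proof of Lemma~\ref{lem:model}]
(i) Some $P_z$ has weight at least $1/|\D|$ in $P$. Hence $P^\tau=\beta P_z^\tau+(1-\beta)Q$, where $\beta=|\D|^{-\tau}$ and $Q$ is a Markov kernel. So $\osc(P^\tau v)\le(1-\beta/2)\osc v$. The intervals $[\inf P^mv,\sup P^mv]$ are therefore nested and shrink geometrically. Let $\pi_P(v)$ be their common point.

(ii) A coordinate below $\sigma=\frac12-\zeta$ is always rounded to $0$, and one above $W-\sigma$ to $W$. Moving it within either range changes neither $P_\theta$ nor $L(\theta)$. Thus $\nabla L=(\nabla L)\circ\bar\Gamma$, which is $B$-Lipschitz. Moreover $\partial_iL=0$ when $\theta_i\in\{0,W\}$. So the limit defining $\K^\lambda$ equals $-\nabla L(\theta)$, and $0\in\K^\lambda$.
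\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sard}]
We use Sard's theorem \cite{sard}: the critical values of a $C^\infty$ real function on an open subset of a Euclidean space form a null set.

It suffices to consider one cell $z+[0,1]^N$ of $\bar\D$. Let $q_i=q_i(\theta_i)$ be the probability of rounding $\theta_i$ to $z_i+1$. On the cell $P_\theta=P^q$, where the operator $P^q$ is a polynomial in $q$ and fixes constants. Consider the Banach space of bounded measurable functions modulo constants, normed by $\osc$. By Lemma~\ref{lem:model}(i), $I-P^q$ is invertible on this space for $q\in[0,1]^N$. Hence $v_q=(I-P^q)^{-1}\ell$ is $C^\infty$ in $q$ near that cube. Normalize $v_q$ to vanish at a fixed state. Then $\ell-v_q+P^qv_q$ is a constant $F(q)$, and $F$ is $C^\infty$. Applying the powers of $P^q$ and averaging gives $L(\theta)=F(q)$.

The set $T=\{0,1\}\cup\{1-f(t):f'(t)=0\}$ is countable. Let $\theta$ be a stationary point in the cell. If $q_i\notin T$, then $\theta_i$ is inside the rounding window and $q_i'(\theta_i)\ne0$, so $\partial_iF(q)=0$. Thus $L(\theta)$ is a critical value of a function obtained from $F$ by fixing some coordinates at values in $T$. There are countably many such functions. Each has a null set of critical values, consisting of a single value if all coordinates are fixed.
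\end{proof}

\subsection*{The gradient and Hessian estimates}
\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We omit the index $n$ where possible. The $m$th state of the batch enters its average with weight $w_m=d(1-d)^{K-m}\le d$, and $\sum_mw_m=\kappa$. Therefore
\begin{equation}\label{eq:Z}
Z(n)=(1-\kappa)Z(n-1)+\kappa\big(L(\theta+p)-L(\theta)\big)+\xi,
\end{equation}
where
\[
\xi=\sum_{m=1}^Kw_m\big(\ell(\hat X_m)-L(\theta+p)\big)-\sum_{m=1}^Kw_m\big(\ell(X_m)-L(\theta)\big).
\]
Condition on $\F_n$ and the new signs. By Lemma~\ref{lem:model}(i), the $m$th bracket of either sum has mean $O(\rho^m)$, and the product of its $m$th and $m'$th brackets has mean $O(\rho^{|m-m'|})$. Summing gives
\begin{equation}\label{eq:xi}
\E[\xi\mid\F_n,\Delta,\widehat\Delta]=O(d),\qquad\E[\xi^2\mid\F_n,\Delta,\widehat\Delta]=O(d).
\end{equation}
Multiply \eqref{eq:Z} by $\widehat\Delta_i/\delta_2$. The $\F_n$-measurable terms have mean zero, so
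\[
\E[Y_i\mid\F_n]=\kappa\,\E\big[\widehat\Delta_iL(\theta+p)/\delta_2\mid\F_n\big]+O(d/\delta_2).
\]
Averaging over $\widehat\Delta_i$ first gives a central difference quotient. It equals $\partial_iL$ at a point within $\sqrt N\delta$ of $\theta$. Hence
\[
\E[Y\mid\F_n]=\kappa(\nabla L(\theta)+e)+O(d/\delta_2),\qquad|e|\le NB\delta.
\]
Also $|Z(n)|\le C$, because each average is a convex combination of its initial value and values of $\ell$. This proves the lemma for fixed perturbations.

For vanishing perturbations, $d/\delta_2=\sqrt d$ and $\inf_n\kappa(n)>0$, so the remainder can be absorbed into $e$. Finally $1-\kappa\le d$ and $|p|=O(\sqrt d)$, so \eqref{eq:Z} and \eqref{eq:xi} give $\E[Z(n)^2\mid\F_n]=O(d)=O(\delta_2^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Only SASOC-H with fixed perturbations needs an argument. Since $Z(n)$ is bounded, so is $H(n)$, and (A4) bounds $M(n)$.

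Fix $i,j$. For a given $\theta$, the mean of $\widehat\Delta_i\Delta_jL(\theta+p)/(\delta_1\delta_2)$ is an average of expressions
\[
\frac1{4\delta_1\delta_2}\int_{-\delta_2}^{\delta_2}\big[\partial_iL(y+t\mathbf e_i+\delta_1\mathbf e_j)-\partial_iL(y+t\mathbf e_i-\delta_1\mathbf e_j)\big]\,dt,
\]
where the $\mathbf e_i$ are the coordinate vectors. Each is at most $B$ in absolute value. By \eqref{eq:Z} and \eqref{eq:xi},
\[
H_{ij}(n+1)=(1-b(n))H_{ij}(n)+b(n)h_n+s_n,\qquad|h_n|\le B,
\]
where $s_n$ is a martingale difference of size $O(b(n))$ plus a term $O(b(n)d(n))$. So $\sum s_n$ converges almost surely, and its tails $t_n=\sum_{m\ge n}s_m$ tend to zero. The sequence $x_n=H_{ij}(n)+t_n$ satisfies $x_{n+1}=(1-b(n))x_n+b(n)(h_n+t_n)$. As $\sum b(n)=\infty$, we get $\limsup|H_{ij}(n)|\le B$. Now apply (A4) to the matrices with entries in $[-B-1,B+1]$.
\end{proof}

\subsection*{SASOC-G and SASOC-H}
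\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \eqref{eq:flat} and Taylor's formula,
\[
V(\theta(n+1))=V(\theta(n))-b(n)\nabla V(\theta(n))^TM(n)Y(n)+O\big(b(n)^2|Y(n)|^2\big).
\]
The remainders have summable expectations, so they are almost surely summable. By Lemma~\ref{lem:mean}, the middle term is $-b(n)\kappa(n)A_V(n)+O(b(n)d(n))$ plus a martingale difference with second moment $O(b(n)^2)$. By \eqref{eq:bd} and martingale convergence,
\[
V(\theta(n))+\sum_{m<n}b(m)\kappa(m)A_V(m)
\]
converges almost surely. Since $V$ is bounded, so are the partial sums. If the negative terms have a finite sum, the series therefore converges, and then so does $V(\theta(n))$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:G} and~\ref{thm:H}]
Put $\gamma_n=|\nabla L(\theta(n))|$ and fix $\eta>0$. We show that $\limsup\gamma_n\le3\eta$ almost surely, in part (ii) for all sufficiently small $\delta$. This suffices, because the compact sets $\{\theta\in\bar\D:|\nabla L(\theta)|\le3\eta\}$ decrease to $\K^\lambda$ as $\eta\downarrow0$.

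\emph{A second Lyapunov function.} Convolve the indicator of $\{|\nabla L|\ge2\eta\}\subset\R^N$ with a smooth probability density supported in a centered ball of radius less than $\min\{\eta/B,\frac12-\zeta\}$. Multiply by $\varepsilon>0$ and call the result $u$. This function is flat and nonnegative, and
\[
u=0\ \text{ where }|\nabla L|\le\eta,\qquad u=\varepsilon\ \text{ where }|\nabla L|\ge3\eta.
\]
Choose $\varepsilon$, independently of $\delta$, so small that $|\nabla u|\le\mu^2\eta/2$. Since $\nabla u=0$ wherever $u=0$, we have $|\nabla u|\le\frac12\mu^2|\nabla L|$ everywhere. By Lemma~\ref{lem:M}, for $V\in\{L,L+u\}$ and all large $n$,
\begin{equation}\label{eq:A}
A_V(n)\ \ge\ \frac\mu2\gamma_n^2-\frac2\mu\gamma_n|e(n)|\ \ge\ \frac\mu4\Big(\gamma_n^2-\frac{16}{\mu^4}|e(n)|^2\Big).
\end{equation}

In part (ii), put $r=4NB\delta/\mu^2$ and require $r<\eta$. In both parts we then have $\limsup4|e(n)|/\mu^2<\eta$. If $\gamma_n>\eta$ for all large $n$, then $A_L(n)$ eventually exceeds a positive constant, which contradicts Lemma~\ref{lem:descent} and (A5). Hence, almost surely,
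\begin{equation}\label{eq:io}
u(\theta(n))=0\quad\text{for infinitely many }n.
\end{equation}

\emph{Part (i).} Here $\sum b(n)|e(n)|^2<\infty$ by \eqref{eq:bd}. By \eqref{eq:A} and Lemma~\ref{lem:descent}, both $L(\theta(n))$ and $(L+u)(\theta(n))$ converge. So $u(\theta(n))$ converges, and by \eqref{eq:io} its limit is zero. Thus $\gamma_n<3\eta$ for all large $n$.

\emph{Part (ii).} Let $E_r=\{L(\theta):\theta\in\bar\D,\ |\nabla L(\theta)|\le r\}$. These nonempty compact sets decrease to $L(\K^\lambda)$ as $r\downarrow0$. By Lemma~\ref{lem:sard}, $\Leb(E_r)<\varepsilon$ for all small $\delta$. Define
\[
\chi(t)=\int_0^t\dist(s,E_r)\,ds.
\]
For $V\in\{L,L+u\}$, the function $\chi\circ V$ is flat and
\[
A_{\chi\circ V}(n)=\dist\big(V(\theta(n)),E_r\big)\,A_V(n).
\]
This is nonnegative for all large $n$. Indeed, if $\gamma_n\le r$ then $V(\theta(n))=L(\theta(n))\in E_r$, and if $\gamma_n>r$ then $A_V(n)\ge0$ by \eqref{eq:A}. By Lemma~\ref{lem:descent}, both sequences $\chi(V(\theta(n)))$ converge. So does their difference
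\[
\int_{L(\theta(n))}^{L(\theta(n))+u(\theta(n))}\dist(s,E_r)\,ds,
\]
and by \eqref{eq:io} its limit is zero. At any accumulation point $\theta^*$, the open interval from $L(\theta^*)$ to $L(\theta^*)+u(\theta^*)$ therefore lies in $E_r$. Hence $u(\theta^*)\le\Leb(E_r)<\varepsilon$, and so $|\nabla L(\theta^*)|<3\eta$.
\end{proof}

\subsection*{The multipliers}
\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Put $G=G_j(\theta^*)$, $y_n=g_j(X(n))-G$ and $\mathcal H_n=\sigma(X(0),\dots,X(n))$. Lemma~\ref{lem:model}(i) gives $|\E[y_m\mid\mathcal H_n]|\le C\rho^{m-n}$ for $m\ge n$. Thus $|\E y_my_n|\le C\rho^{|m-n|}$, and $\sum a(n)y_n$ converges in $L^2$ to some $U$. The martingale $\E[U\mid\mathcal H_n]$ converges almost surely and differs from $\sum_{m\le n}a(m)y_m$ by at most $C\sup_{m>n}a(m)$. So the series converges almost surely.

Let $T_n=\lambda_j(0)+\sum_{m<n}a(m)(G+y_m)$. Induction gives Lindley's formula
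\[
\lambda_j(n)=T_n-\min\{0,T_0,\dots,T_n\}.
\]
If $G>0$, then $\lambda_j(n)\ge T_n\to\infty$. If $G=0$, then $T_n$ converges, and so does $\lambda_j(n)$. If $G<0$, then $T_n\to-\infty$, so for large $n$ the minimum is attained at an index $m(n)\to\infty$. In that case $0\le\lambda_j(n)\le\sum_{m(n)\le m<n}a(m)y_m\to0$.
\end{proof}

\end{document}
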